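# SHARP MIXING RATES FOR VARIABLE LENGTH MARKOV CHAINS WITH POSITIVE TRANSITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The exponential inequalities of Galves, Maume-Deschamps and Schmitt for Variable Length Markov Chains rest on a mixing rate that is exponentially small in the height of the context tree. We show that the height can be removed. Fix a finite alphabet and a positive lower bound on the transition probabilities. Then the largest mixing time of a chain with at most $L$ contexts is, up to constant factors, $L^{\alpha}(\log L)^{(1+\alpha)/2}$, for an explicit $\alpha$. Among the chains whose contexts all have probability at least $p$, the smallest exponential rate of mixing has order $p^{\alpha/(1+\alpha)}/\sqrt{\log(1/p)}$. We deduce an exponential inequality for all empirical word frequencies at once. At a fixed small accuracy, no estimator improves the order of its exponent. We also characterize the compact families of transition laws, possibly with zeros, for which mixing is polynomial in $L$, and we compute their exponents.

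**Mathematics Subject Classification.** 60J10, 62M05, 60E15.

**Keywords and phrases.** Variable Length Markov Chain, context tree, mixing time, exponential inequality, coupling.

## 1. Introduction

In a Variable Length Markov Chain (VLMC), the law of the next symbol is determined by a suffix of the past, called its context. The model is due to Rissanen [19], and its statistical theory was developed by Bühlmann and Wyner [4]. Its appeal is parsimony: the number of parameters is proportional to the number $L$ of contexts, however long they are.

The available exponential inequalities do not reflect this parsimony. Galves, Maume-Deschamps and Schmitt [10] view a VLMC of height $h$ as a Markov chain of order $h$. They obtain a mixing rate of order $\theta^h/h$, where $\theta<1$ is Dobrushin's coefficient, and this rate multiplies the exponent in each of their bounds. Since $h$ can be proportional to $L$, such bounds may require a sample of size exponential in the number of parameters.

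Later work has mostly treated mixing as a separate hypothesis. Galves and Leonardi [9] and Garivier and Leonardi [11] use summable continuity rates. When the tree grows with the sample, uniform mixing is assumed in [1, 4], and a spectral gap enters the single-trajectory sample size in [20]. The gap estimate for higher order chains in [13, Lemma 31] is again exponential in the order. Garivier and Lerasle [12] propose the study of the natural mixing properties of context tree sources as a problem. The closest results in spirit are those of Gallo [7], Gallo and Paccaut [8] and Ferreira, Gallo and Paccaut [6], who derive regeneration, uniqueness or mixing from the shape or growth of an infinite tree. To our knowledge, the worst mixing time of a VLMC with $L$ contexts has not been determined.

We determine it up to constant factors, for a fixed alphabet and a fixed positive lower bound on the transition probabilities. It is polynomial in $L$. This is a property of context trees and not of finite automata in general: a source driven by a counter with $L$ states that drifts away from its midpoint mixes in exponential time.

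We also find the worst mixing rate in terms of the smallest context probability $p_{\min}$. The mixing rate and $p_{\min}$, which are separate parameters in [10], turn out to be linked by a power smaller than one. Finally, we show that a lower bound on Dobrushin's coefficient alone does not give polynomial mixing. What matters is whether any two transition laws have at least *two* symbols in common.

Several ingredients are borrowed. We use the finite-state closure of a tree [15], the comparison of Dirichlet forms along paths [5, 21], and Berger's inequality for the numerical radius [18]. Comparing two pasts resembles sending one of two messages over a channel with feedback [2]. Our extremal chain combines the majority mechanism of Bramson and Kalikow [3] with Page's cumulative sum test [16].

Section 2 contains the definitions and results. Section 3 constructs a common continuation for two pasts. Sections 4 and 5 prove the upper and lower bounds. Section 6 proves the exponential inequality and treats general transition laws.

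## 2. Definitions and results

Let $A=\{1,\dots,m\}$ with $m\ge2$. Words are written from the oldest symbol to the most recent one. A *factor* of a word is a block of consecutive symbols, and a *past* is a left-infinite sequence.

A *context tree* $\tau$ is a finite set of words such that every past has exactly one suffix in $\tau$. A VLMC is given by $\tau$ and by a law $p(\cdot|w)$ on $A$ for each context $w\in\tau$. We allow the tree whose only context is the empty word. We do not require $\tau$ to be minimal.

Write $\mathbb P_x$ for the law of $X_1,X_2,\dots$ after the past $x$, and $p_x(v)=\mathbb P_x(X_1^{|v|}=v)$. Define
$$\phi(n)=\sup_{x,y,B}\big|\mathbb P_x(X_{n+1}^\infty\in B)-\mathbb P_y(X_{n+1}^\infty\in B)\big|,$$
$$t_{\rm mix}=\inf\{t>0:\ \phi(n)\le2e^{-n/t}\text{ for all }n\ge0\}.$$

Fix $0<\rho<1/m$.

**Positivity Assumption.** $p(a|w)\ge\rho$ for all $a\in A$ and $w\in\tau$.

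Under this assumption the stationary law is unique. We denote by $p(w)$ the stationary probability of a word and put $p_{\min}=\min_{w\in\tau}p(w)$. Passing to the minimal tree can only decrease $|\tau|$ and increase $p_{\min}$.

Every transition probability is at most $\sigma=1-(m-1)\rho$. Let $s\in(0,1)$ be the unique solution of
$$2(\rho\sigma)^{s/2}+(m-2)\rho^s=1,\tag{2.1}$$
and put
$$\alpha=\frac1s-1,\qquad \Lambda(L)=L^\alpha(\log L)^{(1+\alpha)/2}.$$
For $m=2$ this gives $\alpha=-\frac12\log_2\big(4\rho(1-\rho)\big)$. For instance, $\alpha\approx0.74$ when $\rho=0.1$.

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $m$ and $\rho$ and may change from line to line. Our main result is the following.

**Theorem 2.1.**

(i) *Let $L\ge2$. Every VLMC with at most $L$ contexts that satisfies the Positivity Assumption has $t_{\rm mix}\le C\Lambda(L)$.*

(ii) *For every sufficiently large $L$, one such VLMC satisfies $\phi(n)\ge c\,e^{-Cn/\Lambda(L)}$ for all $n\ge0$. In particular, it has $t_{\rm mix}\ge c\Lambda(L)$.*

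Let $N_n(w)$ be the number of occurrences of a nonempty word $w$ in a stationary sample $X_1,\dots,X_n$. The theorem controls all these counts at once.

**Corollary 2.2.** *Let $L\ge2$ and $0<\varepsilon<1$. Every VLMC with at most $L$ contexts that satisfies the Positivity Assumption obeys*
$$\mathbb P\Big(\sup_w\Big|\frac{N_n(w)}n-p(w)\Big|>\varepsilon\Big)\le\frac C\varepsilon\exp\Big[-\frac{c\,n\varepsilon^2}{\Lambda(L)}\Big].$$
*Conversely, let $L$ be sufficiently large and $\varepsilon<(\sigma-\rho)/4$. For every $n$ and every estimator $\hat p_n$ of the single number $p(1)$, one such VLMC satisfies*
$$\mathbb P(|\hat p_n-p(1)|>\varepsilon)\ge c\,e^{-Cn/\Lambda(L)}.$$

The next theorem gives the mixing inequality of [10, Lemma 3.1] with the best rate that can be expressed through $p_{\min}$. Put
$$\beta(p)=\frac{p^{\alpha/(1+\alpha)}}{\sqrt{\log(2/p)}},\qquad0<p\le1.$$

**Theorem 2.3.**

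(i) *Under the Positivity Assumption, for every past $x$, every word $v$ and every $n\ge0$,*
$$\big|\mathbb P_x(X_{n+1}^{n+|v|}=v)-p(v)\big|\le\frac{2p(v)}{p_{\min}}\,e^{-cn\beta(p_{\min})}.$$

(ii) *For every sufficiently small $p_0$, there is a VLMC satisfying the Positivity Assumption with $p_{\min}\ge p_0$ and $\phi(n)\ge c\,e^{-Cn\beta(p_0)}$ for all $n\ge0$.*

We now drop positivity. Let $K$ be a compact set of at least two laws on $A$. Let $T_K(L)$ be the supremum of $t_{\rm mix}$ over the VLMC with at most $L$ contexts whose transition laws lie in $K$. With $H$ the entropy and $D$ the relative entropy, define
$$\alpha(q_1,q_2)=\inf_{r:\,H(r)>0}\frac{\max\{D(r\|q_1),D(r\|q_2)\}}{H(r)},\qquad\alpha(K)=\sup_{q_1,q_2\in K}\alpha(q_1,q_2).$$

**Theorem 2.4.** *If the supports of any two laws in $K$ share at least two symbols, then $\alpha(K)<\infty$ and $T_K(L)=L^{\alpha(K)+o(1)}$ as $L\to\infty$. Otherwise there is $c_K>0$ such that $T_K(L)\ge e^{c_KL}$ for all large $L$.*

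For example, $K=\{(1,0),(\theta,1-\theta)\}$ has Dobrushin coefficient $\theta$, and it falls in the exponential case however close $\theta$ is to one.

## 3. A common continuation for two pasts

Let $I$ be the set of proper suffixes of contexts, that is, the internal nodes of $\tau$. Then $|I|\le|\tau|$. Let $F$ be the set of factors of words of $I$. Since $I$ is closed under taking suffixes, $F$ is also the set of prefixes of words of $I$.

The *state* $[x]$ of a past $x$ is its shortest suffix outside $F$. Let $d(n)$ be the largest total variation distance between the laws of $[xX_1^n]$ under $\mathbb P_x$ and of $[yX_1^n]$ under $\mathbb P_y$.

**Lemma 3.1.**

(a) *The state $[x]$ determines the context of $x$, and $[xa]$ is a function of $[x]$ and $a$.*

(b) *If $u\notin F$, then $[xu]$ does not depend on $x$.*

(c) *A prefix-free set of words contains at most $|\tau|$ elements of $F$.*

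(d) *If $d(n_0)\le1-\delta$ with $0<\delta\le1/2$, then $t_{\rm mix}\le n_0/\delta$.*

(e) *A past has state $z$ if and only if it ends with the state $z$. Under the Positivity Assumption, every state satisfies $p(z)\ge p_{\min}$.*

*Proof.* The word $[x]$ is not in $I$, so it has a context as a suffix. Since $F$ is closed under taking factors, $[x]a\notin F$, and so $[xa]$ is a suffix of $[x]a$. This proves (a). Assertion (b) is immediate. For (c), each word of $I$ has at most one prefix in a prefix-free set.

By (a), the states form a Markov chain and $\phi\le d$. Since $d$ is submultiplicative, $d(n)\le e^{\delta}e^{-\delta n/n_0}$, which gives (d).

For (e), the case $I=\emptyset$ is trivial. Otherwise a state has the form $z=av$ with $v\in F$. All its proper suffixes lie in $F$, which gives the first claim. Choose $v'$ with $vv'\in I$. Then $avv'$ is a suffix of a context, so $z$ is a factor of a context and $p(z)\ge p_{\min}$. $\square$

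This lemma already gives a polynomial bound. If $m^j\ge2L$, then half of the words of length $j$ lie outside $F$, and positivity yields $d(j)\le1-(m\rho)^j/2$. The exact order requires a better choice of words.

For $a\in A$, let $e_a$ be the law with mass $\sigma$ at $a$ and mass $\rho$ at every other symbol. For a word $w$, define
$$P(w)=\prod_ie_1(w_i),\qquad Q(w)=\prod_ie_2(w_i),\qquad W(w)=-\tfrac12\log\big(P(w)Q(w)\big).$$
Let $S(w)$ be the number of symbols $1$ in $w$ minus the number of symbols $2$. With $\lambda=\frac12\log(\sigma/\rho)$,
$$P=e^{-W+\lambda S},\qquad Q=e^{-W-\lambda S}.$$
Each symbol has weight $W(a)\in[c,B]$, where $B=\log(1/\rho)$, and $W(1)=W(2)$.

**Lemma 3.2.** *For $t\ge0$ and $j\in\mathbb Z$,*
$$\#\{W\le t\}\le Ce^{st},\qquad\#\{t\le W<t+1,\ S=j\}\le\frac{Ce^{st}}{\sqrt{1+t}},$$
$$\#\{t<W\le t+2B,\ S=0\}\ge\frac{c\,e^{st}}{\sqrt{1+t}}.$$

*Proof.* By (2.1), $R(a)=e^{-sW(a)}$ is a law on $A$. Draw an infinite sequence of independent symbols with this law. For any set of words, the sum of $e^{-sW(w)}$ over the set is the expected number of prefixes of the sequence that belong to it. At most $C$ prefixes have weight in an interval of length one. This gives the first bound.

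Now reveal the sequence without distinguishing $1$ from $2$. This determines the weights of all prefixes. If a prefix has $i$ symbols in $\{1,2\}$, its value of $S$ is conditionally a simple random walk after $i$ steps.

A prefix of weight at least $t$ has length at least $t/B$. By Chebyshev's inequality, all such prefixes have $i\ge ct$, except with probability $C/(1+t)$. The walk takes any given value with probability at most $C/\sqrt{1+i}$, so the second bound follows.

The first prefix of weight greater than $t$ has weight at most $t+B$. If its value of $i$ is odd, the next symbol makes it even with probability $2R(1)$. Thus, with probability at least $c$, some prefix has weight in $(t,t+2B]$ and an even $i\le C(1+t)$. It then has $S=0$ with conditional probability at least $c/\sqrt{1+t}$. This gives the third bound. $\square$

From now on $k$ is a sufficiently large integer, and
$$\mu=e^{-k},\qquad N=\frac{e^{sk}}{\sqrt k},\qquad J=\Big\lfloor\frac k{\log(1/\sigma)}\Big\rfloor+1,\qquad\gamma=\frac{1-s}{1+s}.$$
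Note that $JN\mu\to0$ as $k\to\infty$. Writing $\asymp$ for equality up to constant factors, we also have
$$N\mu\asymp\beta(\mu),\qquad\text{and}\qquad N\mu\asymp\frac1{\Lambda(L)}\ \text{ when }N\asymp L.\tag{3.1}$$

**Lemma 3.3.** *There is a set $G$ of at least $cN$ words, all satisfying $P=Q<\mu$, such that every word $z$ is a prefix of at most*
$$C\big(\min\{P(z),Q(z)\}/\mu\big)^{1-\gamma}$$
*elements of $G$.*

*Proof.* Put $\eta=(1-s)/2$, so that $s/(1-\eta)=1-\gamma$. Among the words with $S=0$ and $k<W\le k+2B$, let $G$ consist of those whose suffixes $z'$ all satisfy
$$\lambda|S(z')|\le C_0+\eta W(z').\tag{3.2}$$

Permute uniformly the symbols of a word with $S=0$. By Hoeffding's inequality for sampling without replacement [14], the suffix of length $i$ has $|S|>y$ with probability at most $2e^{-y^2/(2i)}$. Its weight is at least $ci$. Summing over $i$ shows that (3.2) holds for all suffixes with probability at least $1/2$, provided $C_0$ is large enough. Lemma 3.2 now gives $|G|\ge cN$.

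Suppose that $zz'\in G$ for some $z'$, and put $t=k+2B-W(z)$. Every such $z'$ has $W(z')\le t$, so there are at most $Ce^{st}$ of them. Since $S(z)=-S(z')$, condition (3.2) gives
$$\min\{P(z),Q(z)\}/\mu=e^{k-W(z)-\lambda|S(z)|}\ge c\,e^{(1-\eta)t}.$$
The lemma follows. $\square$

Every law bounded below by $\rho$ is a convex combination of the laws $e_a$. Under the Positivity Assumption we can therefore generate the chain with the help of independent uniform variables $U=(U_t)_{t\ge1}$. At time $t$, the context and $U_t$ select a symbol $a$, and $X_t$ is drawn from $e_a$.

Given $U$, this is a time-inhomogeneous chain with the same tree, and Lemma 3.1(a)–(c) applies to it. Write $p_x^U(v)$ for its word probabilities, the date of the past $x$ being understood. Then $\mathbb E\,p_x^U(v)=p_x(v)$.

Fix $U$ and two pasts $x,y$ with the same date. Call a word $u$ *stopped* if $\min\{p^U_x(u),p^U_y(u)\}<\mu$ and no proper prefix of $u$ has this property. Stopped words form a prefix-free set and have length at most $J$. Every prefix $v$ of a stopped word satisfies
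$$p_x^U(v)\ge\rho\mu,\qquad p^U_y(v)\ge\rho\mu.\tag{3.3}$$

The main ingredient of the upper bounds is the following.

**Proposition 3.4.** *There is a measure $\nu$ on the stopped words, of total mass $|\nu|\ge cN\mu$, with the following property. For every word $v$, the mass $\nu(v*)$ of the stopped words beginning with $v$ satisfies*
$$\nu(v*)\le C\mu^\gamma\min\{p^U_x(v),p^U_y(v)\}^{1-\gamma}.\tag{3.4}$$
*In particular, $\nu(u)\le C\mu$ for every stopped word $u$.*

*Proof.* Given $\xi\in G$, build a word one symbol at a time, appending each symbol to both pasts. Let $e_a$ and $e_b$ be the two current transition laws.

- If $a=b$, draw the next symbol from $e_a$.
- If $a\ne b$, read the next unused symbol of $\xi$. Apply to it a fixed permutation of $A$ that sends $1$ to $a$ and $2$ to $b$, and append the result.

Halt when the word is stopped.

A word $v$ determines the word $z$ that must have been read from $\xi$ in order to build it. It also determines the product $f\le1$ of the probabilities of the steps of the first kind. By construction,
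$$p^U_x(v)=fP(z),\qquad p^U_y(v)=fQ(z).$$
Since $P(\xi)<\mu$, the procedure halts no later than the moment when $\xi$ is exhausted.

Let $\nu$ be $\mu$ times the sum, over $\xi\in G$, of the laws of the resulting words. Then $|\nu|=\mu|G|$. If $v$ is a prefix of a stopped word, then
$$\nu(v*)=\mu f\,\#\{\xi\in G:\ z\text{ is a prefix of }\xi\},$$
and otherwise $\nu(v*)=0$. Lemma 3.3 and the inequality $f\le f^{1-\gamma}$ give (3.4). $\square$

## 4. Proof of the upper bounds

*Proof of Theorem 2.1(i).* Choose $k$ so that $N\asymp L$, with $N/L$ larger than a suitable constant. By Lemma 3.1(c), the words of $F$ have $\nu$-mass at most $CL\mu\le|\nu|/2$. Remove them from $\nu$. The conclusions of Proposition 3.4 still hold.

A single use of $\nu$ takes $J$ steps and couples the states with probability of order $N\mu$. To avoid losing a factor $J$, we start an attempt at each of $J$ consecutive times and bound their overlap.

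Fix $U$ and two pasts $x,y$ at time zero. For $0\le j<J$, define a measure $\Gamma_j$ on $A^{2J}\times A^{2J}$ in three steps.

1. Choose $v,v'\in A^j$ independently, with laws $p^U_x$ and $p^U_y$.
2. Append to both the same word $u$, weighted by the measure $\nu$ of the pasts $xv$ and $yv'$.
3. The two states now agree, by Lemma 3.1(b). Complete both words with a common continuation drawn from the chain.

Put $\Gamma=\sum_j\Gamma_j$. Then $|\Gamma|\ge cJN\mu$, and the two states at time $2J$ agree on the support of $\Gamma$.

Let $\omega\in A^{2J}$ have law $p^U_x$, with natural filtration $(\mathcal F_t)$. An *attempt* is a pair $\iota=(j,v')$, and its weight is $w_\iota=p^U_y(v')$. Let $u$ be the stopped word, for the pasts $x\omega_1^j$ and $yv'$, that begins at position $j+1$ of $\omega$. With $\nu$ the measure of these two pasts, put
$$T_\iota=j+|u|,\qquad Z_\iota=\frac{\nu(u)}{p^U_{x\omega_1^j}(u)}.$$
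Then $T_\iota$ is a stopping time and $Z_\iota$ is $\mathcal F_{T_\iota}$-measurable. The first marginal of $\Gamma$ has density $Z=\sum_\iota w_\iota Z_\iota$ with respect to $p_x^U$.

Fix $t$. For $j\le t$, put $q_j=p^U_{x\omega_1^j}(\omega_{j+1}^t)$. On the event $\{T_\iota\ge t\}$ we have $q_j\ge\rho\mu$ by (3.3), and by (3.4),
$$\mathbb E[Z_\iota\mid\mathcal F_t]=\frac{\nu(\omega_{j+1}^t*)}{q_j}\le C\Big(\frac\mu{q_j}\Big)^\gamma.$$
For $j>t$, the same conditional expectation is at most $C\mu^\gamma$, by (3.4) applied to the empty word.

The weights of the attempts with a given $j$ sum to one, and $q_j\le\sigma q_{j+1}$. Summing a geometric series, we obtain
$$\sum_\iota w_\iota\,\mathbb E\big[Z_\iota\mathbf 1_{\{T_\iota\ge t\}}\mid\mathcal F_t\big]\le C\sum_{j\le t}\Big(\frac\mu{q_j}\Big)^\gamma\mathbf 1_{\{q_j\ge\rho\mu\}}+CJ\mu^\gamma\le C_1,$$
where $C_1$ depends only on $m$ and $\rho$. Order each pair of attempts by their stopping times and condition at the earlier one. This gives
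$$\mathbb EZ^2\le2\sum_{\iota,t}w_\iota\,\mathbb E\Big[Z_\iota\mathbf 1_{\{T_\iota=t\}}\sum_{\iota'}w_{\iota'}Z_{\iota'}\mathbf 1_{\{T_{\iota'}\ge t\}}\Big]\le2C_1\mathbb EZ=2C_1|\Gamma|.$$
Consequently,
$$\Gamma\{Z>8C_1\}=\mathbb E\big[Z\mathbf 1_{\{Z>8C_1\}}\big]\le|\Gamma|/4.$$
The same argument applies to the density $Z'$ of the second marginal.

Restrict $\Gamma$ to $\{Z\le8C_1,\ Z'\le8C_1\}$ and divide it by $8C_1$. The marginals of the resulting measure are dominated by $p^U_x$ and $p^U_y$, so it can be completed to a coupling. Its mass is at least $|\Gamma|/(16C_1)$. Averaging over $U$ gives
$$d(2J)\le1-cJN\mu.$$
Lemma 3.1(d) and (3.1) conclude the proof. $\square$

*Proof of Theorem 2.3(i).* We may assume that $I\neq\emptyset$. Choose $k$ so that $c\,p_{\min}\le\mu\le p_{\min}$. In this proof we keep all the words in $\nu$.

Let $\Pi$ be the transition operator of the chain of states. It acts on the complex functions of stationary mean zero, with the stationary $L^2$ norm. For such a function $f$ and for $|\zeta|=1$, put
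$$\mathcal E=\sum_{z,a}p(za)\,|\Delta(za)|^2,\qquad\Delta(za)=f([za])-\zeta f(z),$$
where $z$ ranges over the states. Thus $\mathcal E=2\|f\|^2-2\operatorname{Re}\big(\bar\zeta\langle\Pi f,f\rangle\big)$. We claim that
$$\|f\|^2\le\frac C{N\mu}\,\mathcal E.\tag{4.1}$$

Choose independently two stationary pasts $x,y$ and the sequence $U$. Draw $u$ from $\nu/|\nu|$, and extend it by independent uniform symbols to an infinite word $\omega$. Let $T$ be the first time at which $\omega_1^T\notin F$. Put $\Delta_t=\Delta([x\omega_1^{t-1}]\omega_t)$, and define $\Delta'_t$ in the same way from $y$.

The two paths reach the same state after the same number of steps. Telescoping along both of them therefore gives, whatever the value of $\zeta$,
$$|f([x])-f([y])|\le\sum_{t\le T}\big(|\Delta_t|+|\Delta'_t|\big).\tag{4.2}$$

Set $g_t=(p^U_x(\omega_1^t)/\mu)^{\gamma/2}$ for $t\le|u|$, and $g_t=m^{t-|u|}$ for $t>|u|$. By (3.3), $p^U_x(\omega_1^t)\ge\rho\mu\,\sigma^{t-|u|}$ for $t\le|u|$. Hence $\sum_tg_t^{-1}\le C$, and the Cauchy–Schwarz inequality gives
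$$\Big(\sum_{t\le T}|\Delta_t|\Big)^2\le C\sum_{t\le T}g_t|\Delta_t|^2.$$
Given $x,y,U$, the number $g_t$ is a function of $v=\omega_1^t$. By Proposition 3.4,
$$g_t\,\mathbb P(\omega_1^t=v\mid x,y,U)\le\frac CN\Big(1+\big(p^U_x(v)/\mu\big)^{1-\gamma/2}\Big).$$

For $t\le T$ we have $\omega_1^{t-1}\in F$. So the word $za=[x\omega_1^{t-1}]\omega_t$ has the form $x'v$, where $x'$ is a suffix of $x$. Take the expectation of the last bound on the event that $x$ ends with $x'$. By Hölder's inequality, it is at most
$$\frac CN\Big(p(x')+p(x')^{\gamma/2}\big(p(za)/\mu\big)^{1-\gamma/2}\Big)\le\frac C{N\mu}\,\sigma^{\gamma|x'|/2}\,p(za).$$
Here we used $p(za)\ge\rho\mu$, which follows from Lemma 3.1(e). Summing over the decompositions $za=x'v$, and then over $z$ and $a$, gives
$$\mathbb E\Big(\sum_{t\le T}|\Delta_t|\Big)^2\le\frac{C\,\mathcal E}{N\mu}.$$
The same bound holds for $\Delta'$. The left side of (4.2) has second moment $2\|f\|^2$, so (4.1) follows.

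Optimizing over $\zeta$ shows that the numerical radius $w(\Pi)=\sup_{\|f\|=1}|\langle\Pi f,f\rangle|$ is at most $1-cN\mu$. Every bounded operator $M$ on a complex Hilbert space satisfies $\|M\|\le2w(M)$ and Berger's inequality $w(M^n)\le w(M)^n$ (see [18]). Therefore $\|\Pi^n\|\le2e^{-cnN\mu}$. For any two states, this gives
$$\Big|\frac{\Pi^n(z,z')}{p(z')}-1\Big|\le\frac{2e^{-cnN\mu}}{\sqrt{p(z)p(z')}}\le\frac{2e^{-cnN\mu}}{p_{\min}}.$$
Take $z=[x]$, multiply by $p(z'v)$, sum over $z'$ and use (3.1). $\square$

## 5. Proof of the lower bounds

One family of chains proves both lower bounds. Each has two phases, in which the symbols are drawn from $e_1$ and from $e_2$. The phase is set by the most recent strong evidence in the past.

Put $H_i=-\sum_ae_1(a)\log e_i(a)$ for $i=1,2$. The law $R(a)=e^{-sW(a)}$ differs from $e_1$, so Gibbs' inequality gives $H_1<\frac s2(H_1+H_2)$. We can therefore fix $\kappa$ with
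$$\frac{H_1}{H_2}<\kappa<\frac s{2-s}<1.\tag{5.1}$$

For a word $z$, put $\ell_1(z)=\log(P(z)/\mu)$ and $\ell_2(z)=\log(Q(z)/\mu)$. Call $z$

- a *1-alarm* if $\ell_2(z)<\kappa\ell_1(z)$;
- a *2-alarm* if $\ell_1(z)<\kappa\ell_2(z)$.

A word that is neither has $\ell_1,\ell_2\ge0$, and a word that is both has $\ell_1,\ell_2<0$.

The function $\psi=\kappa\log Q-\log P$ is additive, and $z$ is a 2-alarm if and only if $\psi(z)>(1-\kappa)k$. By (5.1), $\psi$ has negative drift under $e_1$. Thus, with probability at least some $c_0>0$, every prefix of an independent $e_1$-sequence has $\psi\le0$.

Let $I$ be the set of words with no alarm as a factor. Define the context of a past to be its shortest suffix outside $I$. A context has length at most $J$ and satisfies $\ell_1,\ell_2\ge-B$. Every alarm in a context is a prefix of it, and we call the shortest one the *leading alarm*. It determines a label and a transition law:

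| Leading alarm | Label | Transition law |
|---|---|---|
| 1-alarm only | $+1$ | $e_1$ |
| both | $0$ | $(e_1+e_2)/2$ |
| 2-alarm only | $-1$ | $e_2$ |

This VLMC satisfies the Positivity Assumption and is invariant under the exchange of the symbols $1$ and $2$.

An *$i$-trigger* is an $i$-alarm of the form $aw$ with $a\in A$ and $w\in I$. A leading alarm is always a trigger.

**Lemma 5.1.** *The chain has at most $CN$ contexts. Moreover, the sum $\varepsilon_0$ of $P(z)$ over all 2-triggers is at most $CN\mu$.*

*Proof.* Contexts and triggers satisfy $\ell_1,\ell_2\ge-B$, that is, $\lambda|S|\le k-W+B$. Group these words by the integer $i=\lceil k-W\rceil\in[-B,k]$. By Lemma 3.2, group $i$ has at most
$$C(1+|i|)\frac{e^{s(k-i)}}{\sqrt{1+k-i}}\le C(1+|i|)^{3/2}Ne^{-si}$$
elements. Summing over $i$ proves the first assertion.

Since $\ell_1+\ell_2=2(k-W)$, a 2-alarm in group $i$ has $\ell_1\le s_1i$, where $s_1=2\kappa/(1+\kappa)$. Hence $P(z)\le\mu e^{s_1i}$. By (5.1) we have $s_1<s$, and the second assertion follows by summing over $i$. $\square$

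**Lemma 5.2.** *Let $x$ have label $+1$. Suppose that $v$ contains no 2-trigger and that its prefixes of length at most $J$ have $\psi\le0$. Then $xv_1^t$ has label $+1$ for every $t\le|v|$. In particular, $p_x(v)=P(v)$.*

*Proof.* Suppose that the leading alarm of $xv_1^t$ is a 2-alarm. It differs from the leading alarm of $x$, so it begins strictly later. It cannot lie inside $v$, because it is a trigger. Its part in $v$ is therefore a prefix of $v$ of length at most $J$, and has $\psi\le0$. So its part in $x$ is already a 2-alarm. This alarm begins after the leading alarm of $x$, which is impossible. $\square$

**Lemma 5.3.** *The labels $+1$ and $-1$ each have stationary probability at least $c$, and $p_{\min}\ge c\mu$.*

*Proof.* A context with label $0$ has $\ell_1,\ell_2\in[-B,0)$. Hence it satisfies $|S|\le C$ and $|W-k|\le C$.

Fix an integer $g$ and take $k$ large. Suppose that $x1^g$ and $x2^g$ both have label $0$. Their contexts are $x'1^g$ and $x''2^g$, where $x'$ and $x''$ are suffixes of $x$. Since $W(1)=W(2)$, the weights of $x'$ and $x''$ differ by at most $C$. Their lengths, and hence their values of $S$, then differ by at most $C$. This forces $2g\le C$, with $C$ independent of $g$.

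For a large constant $g$, the label is therefore nonzero after $g$ steps with probability at least $\rho^g$, whatever the past. The first assertion follows by symmetry.

Let $\mathcal Y$ be the set of words of length $J$ that contain no 2-trigger and whose prefixes and suffixes all have $\psi\le0$. The conditions on prefixes and on suffixes are both decreasing in the increments of $\psi$. By Harris's inequality they are positively correlated under $P$. Hence $P(\mathcal Y)\ge c_0^2-J\varepsilon_0\ge c$.

Let $w=zz'$ be a context with leading alarm $z$. By symmetry, assume that its label is $+1$ or $0$. Take $x$ with label $+1$ and $y\in\mathcal Y$. By Lemma 5.2, $p_x(y)=P(y)$.

Let $q$ be a proper prefix of $z$, so that $q$ contains no alarm. The leading alarm of $xyq$ lies in $yq$. Suppose it is a 2-alarm. It cannot lie inside $y$, because it is a trigger. Since the suffixes of $y$ have $\psi\le0$, its part in $q$ is then a 2-alarm, a contradiction. So $xyq$ has label $+1$, and $p_{xy}(z)=P(z)$.

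While $z'$ is being emitted, the leading alarm remains $z$. There are two cases.

- If $w$ has label $+1$, then $p_{xy}(w)=P(w)\ge\rho\mu$.
- If $w$ has label $0$, then $P(z)<\mu$ and $P(w)\ge\rho\mu$. Thus $\sigma^{|z'|}\ge\rho$, so $|z'|\le C$ and $p_{xy}(w)\ge P(z)\rho^{|z'|}\ge c\mu$.

Summing over $y$ and integrating over $x$ gives $p(w)\ge c\mu$. $\square$

Order the alphabet by $2\prec3\prec\dots\prec m\prec1$. The laws $e_2$, $(e_1+e_2)/2$, $e_1$ are stochastically increasing for this order. Apply the quantile functions of $e_1$ and $e_2$ to one sequence of independent uniform variables. This gives sequences $(Y_t^+)$ and $(Y_t^-)$ with $Y_t^+\succeq Y_t^-$.

Let $E_n$ be the event that

- the first $J$ prefixes of $Y^+$ have $\psi\le0$;
- the first $n$ symbols of $Y^+$ contain no 2-trigger;
- the first $n$ symbols of $Y^-$ contain no 1-trigger.

**Lemma 5.4.** *For all $n\ge0$, we have $\mathbb P(E_n)\ge c_0e^{-CnN\mu}$.*

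*Proof.* Put $g_n=\mathbb P(E_n)$, with $g_n=g_0\ge c_0$ for $n<0$. A forbidden trigger ends at a given time with probability at most $2\varepsilon_0$. Thus $g_{n-1}-g_n\le2\varepsilon_0$, and $g_{2J}\ge c_0/2$ for large $k$.

For $n\ge2J$, the event that a forbidden trigger ends at time $n$ is independent of $E_{n-J}$. Hence, for all $n\ge1$,
$$g_{n-1}-g_n\le\varepsilon_1g_{n-J},\qquad\text{where }\varepsilon_1=4\varepsilon_0/c_0.$$
For large $k$ we have $J\varepsilon_1\le1/4$. We show by induction that $g_n\ge(1-2\varepsilon_1)g_{n-1}$. The previous steps give $g_{n-J}\le(1-2\varepsilon_1)^{-J}g_{n-1}\le2g_{n-1}$, which proves the next step. The result follows from Lemma 5.1. $\square$

*Proof of Theorems 2.1(ii) and 2.3(ii).* Rank the finite intervals of positions in a past by latest beginning, and then by earliest end. Let $r_i$ be the rank of the first interval carrying an $i$-alarm, with $r_i=\infty$ if there is none. The label is the sign of $r_2-r_1$.

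Raising a symbol cannot decrease $P$ or increase $Q$. It therefore preserves 1-alarms and creates no 2-alarm. So the label is a nondecreasing function of the past.

Start two copies of the chain from the first $J$ symbols of $Y^+$ and of $Y^-$. Drive them by quantile functions applied to the remaining uniform variables. The copies stay ordered, so the first is always at least as likely as the second to emit the symbol $1$.

On $E_{J+n}$, the copies follow $Y^+$ and $Y^-$ for $n$ steps and keep the labels $+1$ and $-1$. Their probabilities of emitting $1$ at the next step then differ by $\sigma-\rho$. Therefore
$$\phi(n)\ge(\sigma-\rho)\,\mathbb P(E_{J+n})\ge c\,e^{-CnN\mu}.$$

For Theorem 2.1(ii), choose $N\asymp L$ small enough that Lemma 5.1 gives $|\tau|\le L$. For Theorem 2.3(ii), choose $\mu\asymp p_0$ large enough that Lemma 5.3 gives $p_{\min}\ge p_0$. In both cases (3.1) concludes the proof. $\square$

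## 6. Proof of Corollary 2.2 and Theorem 2.4

*Proof of Corollary 2.2.* We pass from mixing to concentration by the usual blocking argument (compare [17]). Put $b=\lceil\Lambda(L)\rceil$. We may assume that $n\varepsilon^2/b$ exceeds a large constant, since otherwise the upper bound is trivial.

Consider the Doob martingale of $N_n(w)$ obtained by revealing the sample $b$ symbols at a time. The contributions to one increment are bounded as follows.

- Occurrences that end in the new block contribute at most $b$.
- Occurrences that straddle the end of this block contribute at most $\sum_i\sigma^i$.
- Occurrences that begin later contribute at most $\sum_i\phi(i)\le Cb$, by Theorem 2.1(i).

There are at most $2n/b$ increments, and $|\mathbb EN_n(w)-np(w)|\le|w|\sigma^{|w|}\le C$. The Azuma–Hoeffding inequality gives, for every $w$,
$$\mathbb P\big(|N_n(w)/n-p(w)|>\varepsilon/2\big)\le2e^{-cn\varepsilon^2/b}.\tag{6.1}$$

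Let $V$ be the set of words with $p(w)<\varepsilon/2$ whose proper prefixes all have probability at least $\varepsilon/2$. It is prefix-free, and its elements have probability at least $\rho\varepsilon/2$. They are the leaves of a complete $m$-ary tree, which therefore has at most $4/(\rho\varepsilon)$ nodes. Apply (6.1) to all the nonempty nodes.

Any other word $w$ has a prefix $v\in V$. Outside the exceptional events, it satisfies $N_n(w)/n\le N_n(v)/n\le\varepsilon$ and $p(w)\le\varepsilon$. This proves the upper bound.

For the converse, compare the independent sequence of law $e_1$ with the chain of Section 5, chosen as in Theorem 2.1(ii). The first has $p(1)=\sigma$. The second has $p(1)=(\sigma+\rho)/2$, by symmetry.

By Lemmas 5.2 and 5.3, the second chain satisfies $p(v)\ge cP(v)$ for every word $v$ that the first $n$ symbols of $Y^+$ can form on $E_n$. Hence
$$\sum_{v\in A^n}\min\{p(v),P(v)\}\ge c\,\mathbb P(E_n)\ge c\,e^{-Cn/\Lambda(L)}.$$
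No estimate is within $\varepsilon$ of both values of $p(1)$. So the two error probabilities add up to at least this sum. $\square$

*Proof of Theorem 2.4.* In this proof the constants may depend on $K$ and on the other fixed choices, but not on $L$.

Suppose first that any two supports share two symbols. For each pair $(q_1,q_2)$, the infimum defining $\alpha(q_1,q_2)$ is finite. The ratio associated with a fixed $r$ supported on the common support is continuous near this pair. By compactness, $\alpha(K)<\infty$.

Fix $\alpha'>\alpha(K)$ and $\varepsilon>0$. By compactness again, there is a finite list of laws of positive entropy with the following property. Every pair $q_1,q_2\in K$ can be assigned a law $r$ from the list such that, for $i=1,2$,
$$D(r\|q_i)\le\alpha'H(r),\qquad q_i\ge c\ \text{ on the support of }r.$$

Given two pasts, append common symbols to them, drawing each from the law $r$ assigned to the two current transition laws. Stop when the sum of the entropies used exceeds $(1+\varepsilon)\log L$. This defines a law $\mathbf r$ on a prefix-free set of words of length at most $C\log L$.

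Subtract from $-\log\mathbf r(u)$ the sum of the entropies. Subtract from $\log(\mathbf r(u)/p_x(u))$ and from $\log(\mathbf r(u)/p_y(u))$ the corresponding sums of relative entropies. The three differences are stopped martingales with bounded increments, so their variances are at most $C\log L$. By Chebyshev's inequality, for large $L$, a set of $\mathbf r$-probability at least $3/4$ consists of words satisfying
$$\mathbf r(u)\le\frac1{4L},\qquad\min\{p_x(u),p_y(u)\}\ge\mathbf r(u)\,L^{-\alpha'(1+\varepsilon)-\varepsilon}.$$
By Lemma 3.1(c), the words of this set that lie in $F$ have mass at most $1/4$. The remaining words give $d(n_0)\le1-\frac12L^{-\alpha'(1+\varepsilon)-\varepsilon}$ for some $n_0\le C\log L$. Lemma 3.1(d) yields $T_K(L)\le L^{\alpha(K)+o(1)}$.

For the lower bounds, fix $q_1\ne q_2$ in $K$ and extend them to words as product laws. Take as internal nodes the words with $\min\{q_1(w),q_2(w)\}\ge e^{-k}$. Their length is at most $Ck$, because $q_1(a)q_2(a)<1$ for every $a$. Let $L_k$ be the number of contexts. Give each context the law, $q_1$ or $q_2$, under which it is more likely, breaking ties arbitrarily.

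For a past drawn from the product law $q_i$, the context carries the other law with probability at most $L_ke^{-k}$. Coupling the chain with the two independent sequences gives
$$\phi(n)\ge\|q_1-q_2\|_{TV}-2(n+1)L_ke^{-k}.$$
Thus $t_{\rm mix}\ge c\,e^k/L_k$ whenever $L_ke^{-k}$ is small.

Suppose that the supports of $q_1$ and $q_2$ share two symbols. Then $0<\alpha(q_1,q_2)<\infty$. An internal node of length $j$ and empirical distribution $r$ satisfies
$$j\big(H(r)+\max_iD(r\|q_i)\big)\le k,$$
so $jH(r)\le k/(1+\alpha(q_1,q_2))$. At most $e^{jH(r)}$ words have this length and distribution, and there are at most $(Ck)^m$ pairs $(j,r)$. Therefore $L_k\le Ck^me^{k/(1+\alpha(q_1,q_2))}$, which gives $T_K(L)\ge L^{\alpha(q_1,q_2)-o(1)}$. Since $\alpha(q,q)=0$ when $H(q)>0$, taking the supremum over distinct pairs proves the first assertion.

In the remaining case, two laws of $K$ share at most one symbol. They can be chosen distinct, because a Dirac mass shares at most one symbol with any other law. All internal nodes are then powers of a single symbol. So $L_k\le Ck$, and $T_K(L)\ge e^{cL}$ for large $L$. $\square$

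We close with two remarks on the scope of the results. The constants depend on $m$ and $\rho$, and we have not computed them. Corollary 2.2 is proved optimal in $n$ and $L$ at fixed accuracy, and no optimality is claimed as $\varepsilon\to0$.

## References

[1] A. Belloni and R.I. Oliveira, Approximate group context tree. *Ann. Statist.* **45** (2017) 355–385.

[2] E.R. Berlekamp, *Block coding with noiseless feedback*. Ph.D. thesis, MIT (1964).

[3] M. Bramson and S. Kalikow, Nonuniqueness in $g$-functions. *Israel J. Math.* **84** (1993) 153–160.

[4] P. Bühlmann and A. Wyner, Variable length Markov chains. *Ann. Statist.* **27** (1999) 480–513.

[5] P. Diaconis and D. Stroock, Geometric bounds for eigenvalues of Markov chains. *Ann. Appl. Probab.* **1** (1991) 36–61.

[6] R.F. Ferreira, S. Gallo and F. Paccaut, Non-regular $g$-measures and variable length memory chains. arXiv:1907.02442.

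[7] S. Gallo, Chains with unbounded variable length memory: perfect simulation and a visible regeneration scheme. *Adv. Appl. Probab.* **43** (2011) 735–759.

[8] S. Gallo and F. Paccaut, On non-regular $g$-measures. *Nonlinearity* **26** (2013) 763–776.

[9] A. Galves and F. Leonardi, Exponential inequalities for empirical unbounded context trees. arXiv:0710.5900.

[10] A. Galves, V. Maume-Deschamps and B. Schmitt, Exponential inequalities for VLMC empirical trees. *ESAIM: PS* **12** (2008) 219–229.

[11] A. Garivier and F. Leonardi, Context tree selection: a unifying view. *Stochastic Process. Appl.* **121** (2011) 2488–2506.

[12] A. Garivier and M. Lerasle, Oracle approach and slope heuristic in context tree estimation. arXiv:1111.2191.

[13] Y. Han, S. Jana and Y. Wu, Optimal prediction of Markov chains with and without spectral gap. arXiv:2106.13947.

[14] W. Hoeffding, Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58** (1963) 13–30.

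[15] A. Martín, G. Seroussi and M.J. Weinberger, Linear time universal coding and time reversal of tree sources via FSM closure. *IEEE Trans. Inform. Theory* **50** (2004) 1442–1468.

[16] E.S. Page, Continuous inspection schemes. *Biometrika* **41** (1954) 100–115.

[17] D. Paulin, Concentration inequalities for Markov chains by Marton couplings and spectral methods. arXiv:1212.2015.

[18] C. Pearcy, An elementary proof of the power inequality for the numerical radius. *Michigan Math. J.* **13** (1966) 289–291.

[19] J. Rissanen, A universal data compression system. *IEEE Trans. Inform. Theory* **29** (1983) 656–664.

[20] D. Ron, Y. Singer and N. Tishby, The power of amnesia: learning probabilistic automata with variable memory length. *Machine Learning* **25** (1996) 117–149.

[21] A. Sinclair, Improved bounds for mixing rates of Markov chains and multicommodity flow. *Combin. Probab. Comput.* **1** (1992) 351–370.
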